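# Uniquely Solvable Reductions of the Second Order Cone Linear Complementarity Problem and Their Order Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Krylov subspace method of Zhang, Yang, Shen and Li replaces a large second order cone linear complementarity problem by one of size $\ell$, matching $\ell$ Taylor coefficients of a rational function $h(s)$. The large problem is assumed to have the globally uniquely solvable (GUS) property, but the small one may lose it. We ask whether the property can be kept, and how many coefficients can then be matched. For regular GUS matrices, a class that includes all positive definite ones, we show that a suitably shifted Schur complement inherits the property on every subspace that meets the interior of the cone. When the Krylov subspace is such a subspace, this gives a GUS problem of size at most $\ell$ that matches $\ell$ coefficients. Without either assumption, $\ell-1$ coefficients can still be matched. We then prove that $\ell$ is the best possible guarantee for every $\ell\ge4$: there is a nonempty open set of problems satisfying both assumptions for which no GUS problem of size at most $\ell$, however constructed, matches $\ell+1$ coefficients. For the same problems, $2\ell-2$ coefficients can be matched if the GUS property is given up.

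**Key words.** Second-order cone, linear complementarity problem, GUS, model reduction, Schur complement, moment matching, order barrier

**AMS subject classifications.** 90C33, 65K05, 65F30, 41A21

## 1 Introduction

Let $\mathbb K^n=\{[x_1,x_2^\top]^\top\in\mathbb R\times\mathbb R^{n-1}:\|x_2\|_2\le x_1\}$. The *second-order cone linear complementarity problem* (SOCLCP) with data $(M,q)\in\mathbb R^{n\times n}\times\mathbb R^n$ asks for $x$ such that

$$x\in\mathbb K^n,\qquad Mx+q\in\mathbb K^n,\qquad x^\top(Mx+q)=0. \tag{1.1}$$

The matrix $M$ has the *globally uniquely solvable* (GUS) property if (1.1) has exactly one solution for every $q$. For such matrices, Zhang, Yang, Shen and Li [15] approach (1.1) through

$$x(s)=-(M-sJ_n)^{-1}q,\qquad h(s)=x(s)^\top J_nx(s),\qquad J_n=\operatorname{diag}(1,-1,\dots,-1). \tag{1.2}$$

The pencil $M-sJ_n$ has a single positive eigenvalue $\tau$. Apart from the *trivial cases* $q\in\mathbb K^n$ and $-M^{-1}q\in\mathbb K^n$, and one nongeneric case, the solution is $x(s_*)$ for a positive zero $s_*$ of $h$.

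We call $(\hat M,\hat q)\in\mathbb R^{\ell\times\ell}\times\mathbb R^\ell$ a *reduction of size $\ell$ and order $p$* at $s_0$ if its function (1.2) satisfies

$$\hat h(s)=h(s)+O(|s-s_0|^p).$$

It is a *GUS reduction* if $\hat M$ has the GUS property. In [15, section 6], the Arnoldi process yields a reduction of size $\ell$ and order $\ell$, provided that the Krylov subspace meets $\operatorname{int}(\mathbb K^n)$ and the Arnoldi matrix is nonsingular. This need not be a GUS reduction, even for a symmetric positive definite $M$ (Example 3.1). The theory that guarantees a solution and identifies the right zero then no longer applies to the small problem.

In this paper we ask whether GUS reductions exist and how high their order can be. Our answers are as follows, for $0<s_0\ne\tau$.

1. If $M$ is a regular GUS matrix (Definition 2.1), a Schur complement taken at the shift $\tau$ has the GUS property on every subspace that meets $\operatorname{int}(\mathbb K^n)$ (Theorem 3.1). No other shift does this for all regular matrices with the given $\tau$.
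2. If $M$ is regular and the Krylov subspace meets $\operatorname{int}(\mathbb K^n)$, there is a GUS reduction of size at most $\ell$ and order $\ell$. Every GUS problem has one of order $\ell-1$ (Theorem 3.2).
3. For every $\ell\ge4$, order $\ell+1$ is impossible on a nonempty open set of nontrivial problems satisfying both assumptions of item 2 (Theorem 4.1). The same problems have reductions of size $\ell$ and order $2\ell-2$ without the GUS property (Proposition 4.1).

The last item resembles Dahlquist's first barrier [3], where stability costs a multistep method about half of its attainable order.

For the classical linear complementarity problem, inheritance is simple, because principal submatrices and Schur complements of P-matrices are P-matrices [2]. Both operations can destroy the GUS property on $\mathbb K^n$ (Example 3.2). Positive definiteness survives every Galerkin projection, a principle also used in passivity-preserving model reduction [11]; see [8, 13] for methods for the symmetric positive definite SOCLCP. We know of no earlier inheritance theorem for the larger class treated here.

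The closest precedent for the barrier is the work of Byrnes and Lindquist [1], who showed that positive realness can force the degree of a partial realization above the usual one on open sets of data. Their result does not apply to our question: $\hat h$ can have degree $2\ell$, and the GUS property does not confine its poles to any fixed half-plane.

Section 2 collects the facts we need about GUS matrices. Section 3 constructs GUS reductions and bounds their error. Section 4 proves the barrier, and section 5 contains concluding remarks.

**Notation.** We write $[x,y]=x^\top J_ny$ and $\operatorname{sym}B=(B+B^\top)/2$, and $e_j$ is the $j$th unit vector. Put

$$A=J_nM,\qquad b=J_nq,\qquad \Gamma=\{(x,y)\in\mathbb K^n\times\mathbb K^n:[x,y]=0\}.$$

Then (1.1) reads $(x,Ax+b)\in\Gamma$, and $x(s)=(sI-A)^{-1}b$. Hats mark the same objects for a reduced problem. A *Lorentz matrix* satisfies $L^\top J_nL=J_n$ and $L\mathbb K^n=\mathbb K^n$. The change of basis $(M,q)\mapsto(L^\top ML,L^\top q)$ preserves $h$ and the GUS property.

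## 2 Basic properties of GUS matrices

For $x,y\in\mathbb K^n$ we have $[x,y]\ge\sqrt{[x,x][y,y]}$. If both vectors are nonzero and $[x,y]=0$, they lie on a common boundary ray.

The characterization below is due to Yang and Yuan [14]. We use it, and statement (a), in the form of [15, Theorem 2.2]. Statement (b) is from [15, Theorems 5.1 and 5.2].

**Theorem 2.1** ([14, 15]). *$M$ has the GUS property if and only if*

(i) *$A$ has exactly one eigenvalue $\tau$ in $[0,\infty)$, with $\tau>0$ and $\operatorname{rank}(A-\tau I)=n-1$;*

(ii) *$Mw=\tau J_nw$ and $M^\top v=\tau J_nv$ for some $w,v\in\operatorname{int}(\mathbb K^n)$;*

(iii) *$a^\top Ma\ge0$ and $a^\top M^{-1}a\ge0$ for all $a\in\partial(\mathbb K^n)$.*

*In that case the following hold.*

(a) *$(sI-A)^{-1}$ for $s>\tau$, and $(A-sI)^{-1}A$ for $0<s<\tau$, map $\mathbb K^n$ into itself.*

(b) *Either $h(s)\to+\infty$ as $s\to\tau$, or $h(s)\le0$ for all $0<s\ne\tau$.*

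**Definition 2.1.** A GUS matrix is *strict* if both inequalities in (iii) are strict for $a\ne0$. It is *regular* if it is strict or $Mw\ne M^\top w$.

Every $M$ with $\operatorname{sym}M\succ0$ is strict. The following examples are far from positive definite.

**Example 2.1.** Let $A=\operatorname{diag}(\tau,A_0)$ with $\tau>0$. By Theorem 2.1, $J_nA$ has the GUS property if and only if

$$A_0\text{ and }\tau I-A_0\text{ are nonsingular},\qquad \operatorname{sym}A_0\preceq\tau I,\qquad \operatorname{sym}(A_0^{-1})\preceq\tau^{-1}I. \tag{2.1}$$

In particular, let $N$ be skew-symmetric with eigenvalues $\pm\mathrm i\nu_j\neq0$, and take

$$A=\operatorname{diag}\big(\tau,\ \tau'I+\eta N\big),\qquad \tau'=\tau-\eta^3. \tag{2.2}$$

The eigenvalues of $\operatorname{sym}(A_0^{-1})$ are $\tau'/(\tau'^2+\eta^2\nu_j^2)$. Hence $J_nA$ is strict whenever $0<\eta^3<\tau$ and $\tau\eta<\min_j\nu_j^2$. ◇

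We will use the standard fact that *at most one solution for every $q$ already implies the GUS property*. Indeed, let $\Pi$ be the Euclidean projection onto $\mathbb K^n$. Solutions of (1.1) correspond bijectively to preimages of $q$ under the continuous, positively homogeneous map $z\mapsto\Pi(-z)-M\Pi(z)$. If this map is injective, its range is open by invariance of domain. The range is also a cone containing $0$, so it is $\mathbb R^n$.

Our main tools are the two quadratic forms

$$f_\alpha(u,y)=[u,y]-\alpha[u,u],\qquad g_\beta(u,y)=[u,y]-\beta[y,y].$$

**Lemma 2.1.** *If $\alpha\beta\le1$ and $(u,y)\in\Gamma-\Gamma$, then $\min\{f_\alpha(u,y),g_\beta(u,y)\}\le0$.*

*Proof.* We first show that

$$[u,y]\le0,\qquad 0\le[u,u][y,y]\le[u,y]^2. \tag{2.3}$$

If $(u,y)=(x',y')-(x'',y'')$ with both pairs in $\Gamma$, then $[u,y]=-[x',y'']-[x'',y']\le0$. Each pair in $\Gamma$ either has a zero component or equals $(a,sa)$ with $a\in\partial(\mathbb K^n)$ and $s>0$. There are three cases.

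- If both pairs have a zero component, then $u=0$, or $y=0$, or $u,y\in\pm\mathbb K^n$, and (2.3) follows.
- If exactly one pair has a zero component, then $[u,u]=0$ or $[y,y]=0$.
- For pairs $(a,sa)$ and $(a',s'a')$, put $k=[a,a']$. Then $[u,u][y,y]=4ss'k^2$ and $[u,y]^2=(s+s')^2k^2$.

This proves (2.3). If both forms were positive, we would have $-\alpha[u,u]>-[u,y]\ge0$ and $-\beta[y,y]>-[u,y]\ge0$. Multiplying gives $\alpha\beta[u,u][y,y]>[u,y]^2$, which contradicts (2.3). □

We also need Finsler's lemma (see [9, section 2]). Let $Q$ be an indefinite quadratic form and $P$ a quadratic form. If $P\ge0$ on the nonzero zeros of $Q$, then $P-\alpha Q$ is positive semidefinite for some real $\alpha$. If $P>0$ there, $P-\alpha Q$ can be made positive definite. Its use for a single inequality like those in (iii) goes back to Stern and Wolkowicz [12].

**Lemma 2.2.** *Let $n\ge2$ and let $M$ have the GUS property. There are $\alpha,\beta\in\mathbb R$ such that*

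$$\alpha\beta\le1,\qquad f_\alpha(z,Az)\ge0,\qquad g_\beta(z,Az)\ge0\quad\text{for all }z\in\mathbb R^n, \tag{2.4}$$

*and $\alpha\le\tau$, $\beta\tau\le1$. If $M$ is strict, both forms in $z$ can be taken positive definite. If $M$ is regular, we can take $\alpha<\tau$ and $\beta\tau<1$.*

*Proof.* By (iii), $[z,Az]\ge0$ whenever $[z,z]=0$ or $[Az,Az]=0$. Finsler's lemma gives $\alpha$ and $\beta$ for which the two forms are semidefinite, and definite if $M$ is strict. Since

$$f_\alpha(w,Aw)=(\tau-\alpha)[w,w],\qquad g_\beta(w,Aw)=\tau(1-\beta\tau)[w,w],$$

we have $\alpha\le\tau$ and $\beta\tau\le1$. Thus $\alpha\beta\le1$ unless both numbers are negative.

Suppose both are negative. If $[z,Az]<0$, then $[z,z]>0$ and $[Az,Az]>0$, so after a change of sign $z,-Az\in\mathbb K^n$. Both $0$ and $z$ then solve the problem with $b=-Az$, which is impossible. Hence $[z,Az]\ge0$ for all $z$. We may therefore multiply $\alpha$ and $\beta$ by a small positive number without losing (semi)definiteness, and so obtain $\alpha\beta\le1$.

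Finally, if $\alpha=\tau$ or $\beta\tau=1$, then $w$ is a zero of one of the forms. This is excluded if they are definite. Otherwise, polarizing that semidefinite form at $w$ gives $[w,(A-\tau I)z]=0$ for all $z$, that is, $M^\top w=\tau J_nw=Mw$. □

Conversely, if both forms in (2.4) are definite, Lemma 2.1 gives uniqueness, and $M$ is strict. So the strict GUS matrices form an open set.

**Definition 2.2.** A number $\sigma>0$ is a *safe shift* for a GUS matrix if (2.4) holds for some $\alpha<\sigma$ and $\beta<1/\sigma$.

The safe shifts form an open set, which contains $\tau$ if $M$ is regular. If $\operatorname{sym}M\succ0$, every $\sigma>0$ is safe, with $\alpha=\beta=0$.

## 3 Reduce SOCLCP without losing the GUS property

We first check that the Arnoldi reduction does not have this feature.

**Example 3.1.** Let $M=\operatorname{diag}(7,1,2)$, $q=[-6,-6,12]^\top$, $s_0=1$ and $\ell=2$. The Arnoldi process of [15] is applied to $\operatorname{diag}(1/6,-1/2,-1/3)$ and $[1,3,-4]^\top$. The Krylov subspace is the plane $x_1+x_2+x_3=0$, which contains $[2,-1,-1]^\top\in\operatorname{int}(\mathbb K^3)$. The reduced function [15, (6.3)] is

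$$h_2(s)=\frac{24(t-3)(2t+3)}{(t^2+8t+3)^2},\qquad t=\frac{s-1}{6}.$$

Both poles $s=-23\pm6\sqrt{13}$ are negative. By Theorem 2.1(i), $h_2$ does not come from a GUS problem of size 2. ◇

### 3.1 The shifted Schur complement

Let $\mathcal U$ be an $\ell$-dimensional subspace that meets $\operatorname{int}(\mathbb K^n)$. Orthogonalization with respect to $[\cdot,\cdot]$ gives a Lorentz matrix $L=[Y\ \ Z]$ whose first $\ell$ columns $Y$ span $\mathcal U$. Then $Y\mathbb K^\ell=\mathcal U\cap\mathbb K^n$. Partition

$$L^\top ML=\begin{bmatrix}M_{11}&M_{12}\\M_{21}&M_{22}\end{bmatrix},\qquad L^\top q=\begin{bmatrix}q_1\\q_2\end{bmatrix},$$

and define, for a shift $\sigma$,

$$\hat M=M_{11}-M_{12}(M_{22}+\sigma I)^{-1}M_{21},\qquad \hat q=q_1-M_{12}(M_{22}+\sigma I)^{-1}q_2. \tag{3.1}$$

This operation is a shifted form of Guyan's condensation [6] and is closely related to the harmonic Rayleigh–Ritz procedure [10]. What matters here is the choice of $\sigma$.

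**Theorem 3.1.** *Let $M$ have the GUS property and let $\sigma$ be safe; for example, let $M$ be regular and $\sigma=\tau$. Then for every subspace $\mathcal U$ that meets $\operatorname{int}(\mathbb K^n)$, the matrix $\hat M$ is well defined and has the GUS property.*

*Proof.* Take $\alpha,\beta$ as in Definition 2.2. For $d=Z\hat d\ne0$ we have $[d,d]=-\|\hat d\|_2^2$, so

$$\hat d^\top(M_{22}+\sigma I)\hat d=f_\alpha(d,Ad)+(\sigma-\alpha)\|\hat d\|_2^2>0.$$

Thus (3.1) is well defined. Multiplication by $L^\top J_n$ and block elimination show that

$$\hat A\hat x+\hat b=\hat y\iff A(Y\hat x+d)+b=Y\hat y+\sigma d\ \text{ for some }d\in\operatorname{range}(Z), \tag{3.2}$$

and $d$ is then unique. For $u,y\in\mathcal U$ and $d\in\operatorname{range}(Z)$ we also have

$$\begin{aligned}f_\alpha(u+d,y+\sigma d)&=f_\alpha(u,y)+(\sigma-\alpha)[d,d],\\ g_\beta(u+d,y+\sigma d)&=g_\beta(u,y)+\sigma(1-\beta\sigma)[d,d].\end{aligned} \tag{3.3}$$

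Every $\hat q\in\mathbb R^\ell$ arises from some $q$. Take two solutions of the reduced problem and subtract the corresponding equations (3.2). We obtain $A(u+d)=y+\sigma d$, where $u,y\in\mathcal U$, $(u,y)\in\Gamma-\Gamma$ and $d\in\operatorname{range}(Z)$.

Both left-hand sides of (3.3) are nonnegative by (2.4). If $d\ne0$, one of the right-hand sides is negative by Lemma 2.1. Hence $d=0$ and $Au=y$. The two pairs in $\Gamma$ therefore solve one and the same problem with matrix $M$, and so they coincide. This proves uniqueness for every $\hat q$, and hence the GUS property. □

**Example 3.2.** Take (2.2) with $N=\begin{bmatrix}0&-1\\1&0\end{bmatrix}$ and $\mathcal U=\operatorname{span}(e_1,e_2)$. Then

$$\hat A=\operatorname{diag}\Big(\tau,\ \tau'+\frac{\eta^2}{\tau'-\sigma}\Big).$$

Fix any $\sigma\ne\tau$. For small $\eta$, the matrix $M$ is strict, but the second entry of $\hat A$ is positive, so $\hat M$ violates Theorem 2.1(i). This includes the ordinary Schur complement ($\sigma=0$) and the Galerkin projection ($\sigma=\infty$). ◇

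### 3.2 Match the Taylor coefficients of $h(s)$

For $0<s_0\ne\tau$, put $x_j=(s_0I-A)^{-j-1}b$, so that $x(s)=\sum_j(s_0-s)^jx_j$. The Krylov subspace of [15] is $\mathcal K_\ell=\operatorname{span}(x_0,\dots,x_{\ell-1})$. The hypothesis $\varrho>0$ of [15, Theorem 6.2] says that $\mathcal K_\ell$ meets $\operatorname{int}(\mathbb K^n)$.

**Theorem 3.2.** *Let $M$ have the GUS property, $0<s_0\ne\tau$, and $2\le\ell\le n$. There is a GUS reduction of size at most $\ell$ whose order at $s_0$ is*

(a) *$\ell$, if $M$ is regular and $\mathcal K_\ell$ meets $\operatorname{int}(\mathbb K^n)$;*

(b) *$\ell+1$, if $s_0$ is safe and $\mathcal K_\ell$ meets $\operatorname{int}(\mathbb K^n)$;*

(c) *$\ell-1$, with no further assumption.*

*Proof.* (a) Use (3.1) with $\mathcal U=\mathcal K_\ell$ and $\sigma=\tau$. Write $w=Y\hat w+d$ with $d\in\operatorname{range}(Z)$. Here $\hat w\ne0$ because $[w,w]>0$. By (3.2) with $b=0$, we have $\hat A\hat w=\tau\hat w$. Thus $\hat\tau=\tau$, and $s_0I-\hat A$ is nonsingular.

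Write $x_j=Y\hat x_j$ for $j<\ell$. By (3.2) with $d=0$, the relations $Ax_0+b=s_0x_0$ and $Ax_j=s_0x_j-x_{j-1}$ give

$$(s_0I-\hat A)\hat x_0=\hat b,\qquad (s_0I-\hat A)\hat x_j=\hat x_{j-1}\quad(1\le j<\ell). \tag{3.4}$$

Hence $Y\hat x(s)=x(s)+O(|s-s_0|^\ell)$. Since $Y^\top J_nY$ is the reduced $J$, the order is $\ell$.

(b) Use $\sigma=s_0$ instead. By (3.2), $s_0$ is not an eigenvalue of $\hat A$, because it is not one of $A$. Write $x_\ell=Y\hat x_\ell+d$ with $d\in\operatorname{range}(Z)$. Then (3.2) gives (3.4) for $j=\ell$ as well. The coefficient $\sum_{i+j=\ell}[x_i,x_j]$ is also matched, because $[x_0,d]=0$.

(c) If $M$ is regular, repeat (a) with $\mathcal U=\mathcal K_{\ell-1}+\operatorname{span}(e_1)$. Otherwise $Mw=M^\top w$, and a Lorentz change of basis gives $A=\operatorname{diag}(\tau,A_0)$. In terms of $S=\tau(\tau I-A_0)^{-1}$, condition (2.1) reads

$$S\text{ and }I-S\text{ are nonsingular},\qquad 0\preceq\operatorname{sym}S\preceq I. \tag{3.5}$$

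Let $u_j$ consist of the last $n-1$ entries of $x_j$, and put

$$\mathcal E=\operatorname{span}(u_0,\dots,u_{\ell-2}),\qquad \mathcal W=(\tau I-A_0)\operatorname{span}(u_1,\dots,u_{\ell-2}).$$

Both $\mathcal W$ and $S\mathcal W$ lie in $\mathcal E$. Choose an orthonormal basis of $\mathcal E$ that starts with a basis of $\mathcal W$. Let $S_{11},S_{21}$ be the blocks of $S|_{\mathcal W}$, and set

$$\hat S=\begin{bmatrix}S_{11}&-S_{21}^\top\\S_{21}&\frac12I\end{bmatrix}.$$

Then $\operatorname{sym}\hat S=\operatorname{diag}(\operatorname{sym}S_{11},\frac12I)$. Any vector in the kernel of $\hat S$ or $I-\hat S$ must therefore lie in $\mathcal W$, where $\hat S=S$. So $\hat S$ satisfies (3.5).

It follows that $\hat A=\operatorname{diag}(\tau,\tau(I-\hat S^{-1}))$ defines a GUS problem on $\mathbb R\times\mathcal E$ and agrees with $A$ on $x_1,\dots,x_{\ell-2}$. With $\hat b=(s_0I-\hat A)x_0$, we obtain (3.4) for $j<\ell-1$. □

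**Remark 3.1.** Part (a) needs neither $Z$ nor the exact value of $\tau$. By continuity, it remains valid for all $\sigma$ sufficiently close to $\tau$. For $\sigma\ne\tau$ and $W=J_nYJ_\ell$, block inversion gives

$$(\hat M-\sigma J_\ell)^{-1}=W^\top(M-\sigma J_n)^{-1}W,$$

and $\hat q$ follows from (3.4). Once such a $\sigma$ is known, the construction takes one additional LU decomposition.

### 3.3 Bound the error

For strict matrices, the reduction is quasi-optimal with a constant that does not depend on the subspace. Estimates of this kind are classical for coercive variational inequalities [4]. Here $\operatorname{sym}M$ may have $n-1$ negative eigenvalues.

**Theorem 3.3.** *Let $M$ be strict, let $x_*$ solve (1.1), and put $y_*=Ax_*+b$. Let $\mathcal U$ meet $\operatorname{int}(\mathbb K^n)$, let $\hat x$ solve the problem (3.1) with $\sigma=\tau$, and put $z=Y\hat x+d$ with $d$ from (3.2). There is a constant $C$, depending only on $M$, such that*

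$$\|z-x_*\|_2\le C\,\operatorname{dist}\big((x_*,y_*),\ \Gamma\cap(\mathcal U\times\mathcal U)\big).$$

*Proof.* By Lemma 2.2, we can choose $\alpha<\tau$, $\beta<1/\tau$ and $\gamma>0$ such that $\alpha\beta\le1$ and both forms are at least $\gamma\|\cdot\|_2^2$ on the graph of $A$. Let $\Lambda$ bound their norms on $\mathbb R^{2n}$.

Take $(x',y')\in\Gamma\cap(\mathcal U\times\mathcal U)$, and put $\delta=(x_*-x',y_*-y')$ and $\xi=(x_*-z,A(x_*-z))$. By (3.2),

$$\xi-\delta=(x'-Y\hat x-d,\ y'-Y\hat y-\tau d).$$

By Lemma 2.1 and (3.3), one of the two forms, say $Q$, satisfies $Q(\xi-\delta)\le0$. Hence

$$\gamma\|\xi\|_2^2\le Q(\xi)-Q(\xi-\delta)\le\Lambda\|\delta\|_2\,(2\|\xi\|_2+\|\delta\|_2).$$

This gives $\|\xi\|_2\le(2\Lambda/\gamma+\frac12)\|\delta\|_2$. □

## 4 Analyze the attainable order

We first show that the form (1.2) by itself allows nearly twice the order obtained above.

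**Proposition 4.1.** *If $h(s_0)>0$ and $\ell\ge2$, there is a reduction of size $\ell$ and order $2\ell-2$ at $s_0$.*

*Proof.* Put $t=s_0-s$, $\chi(t)=(1-t)^\ell$ and $m(t)=[1,t,\dots,t^{\ell-1}]^\top$. Let $p(t)$ be the Taylor polynomial of $\chi^2h$ of degree $2\ell-3$, minus $t^{2\ell-2}$.

For large $c$ and small $\epsilon>0$, the polynomial $c-p-\epsilon m^\top m$ is nonnegative and hence a sum of squares. So $c-p=m^\top Wm$ with $W\succ0$. The matrix $ce_1e_1^\top-W$ has leading entry $h(s_0)>0$ and a negative definite trailing block. It therefore equals $X^\top J_\ell X$ for a nonsingular $X$.

Let $B$ be the companion matrix with $(I-tB)m(t)=\chi(t)e_1$. It is nonsingular because $\deg\chi=\ell$. Set $\hat A=s_0I-XB^{-1}X^{-1}$ and $\hat b=XB^{-1}e_1$. Then $\hat x(s)=Xm(t)/\chi(t)$ and $\hat h=p/\chi^2$. □

To prove the barrier, we magnify a small neighborhood of $s_0$. In the limit, the two inequalities in (2.4) point in opposite directions and become an equality, unless the limit has rank at most one. The question then turns into a moment problem on $[0,1]$.

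### 4.1 Limits of GUS problems

The *jet* of a function of $t$ will mean its Taylor polynomial of degree $\ell$ at $t=0$. For a finitely supported measure $\mu\ge0$ on $[0,1]$, let $\operatorname{ind}\mu$ be the number of its atoms, where an atom at $0$ counts once and every other atom counts twice. For $\kappa>0$ and $\gamma\in\mathbb R^3$, define

$$F_{\kappa,\mu}(t)=\frac1{1-\omega}\Big(1+\omega\int\frac{d\mu(c)}{1-c\omega}\Big),\qquad \omega=1-\Big(1-\frac t\kappa\Big)^2,$$

$$G_\gamma(t)=1+\frac{\gamma_1t}{1-\gamma_3t}+\frac{\gamma_2t^2}{(1-\gamma_3t)^2}.$$

Let $\mathcal F$ be the set of jets of all $F_{\kappa,\mu}$ with $\operatorname{ind}\mu\le\ell-1$, and let $\mathcal G$ be the set of jets of all $G_\gamma$.

**Lemma 4.1.** *For a sequence $\eta\to0^+$, let $\hat h_\eta$ be the function of a GUS problem of size at most $\ell$, with no pole at $s=1$. Suppose that the jets of $\hat h_\eta(1-\eta t)$ converge to $P(t)=1+p_1t+\cdots$ with $p_1>0$. Then $P\in\mathcal F\cup\mathcal G$.*

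*Proof.* We pass to subsequences freely, and assume that all problems have the same size $k\le\ell$.

*Step 1: compactness.* Since $\hat h_\eta(1)\to1$, Theorem 2.1(b) gives $\hat\tau\ne1$. After multiplying $\hat q$ by a factor tending to $\pm1$ and making a Lorentz change of basis, we may assume that $\hat x(1)=e_1$. With $R_\eta=\eta(I-\hat A)^{-1}$,

$$\hat x(1-\eta t)=(I-tR_\eta)^{-1}e_1,\qquad 2[e_1,R_\eta e_1]\to p_1.$$

If $\hat\tau>1$, Theorem 2.1(a) puts $e_1-R_\eta e_1/\eta$ in $\mathbb K^k$. The first entry of this vector is negative for small $\eta$. So $\hat\tau<1$, and $R_\eta\mathbb K^k\subseteq\mathbb K^k$.

For $j\ge2$, the vectors $R_\eta(e_1\pm e_j)$ lie in $\mathbb K^k$, and their first entries sum to $2[e_1,R_\eta e_1]$. Thus $R_\eta$ is bounded. We may assume $R_\eta\to R$, and $P$ is the jet of

$$H(t)=\big[(I-tR)^{-1}e_1,\ (I-tR)^{-1}e_1\big].$$

If $\operatorname{rank}R\le1$, then $(I-tR)^{-1}=I+tR/(1-t\operatorname{tr}R)$, and $P\in\mathcal G$. From now on let $\operatorname{rank}R\ge2$. The range of $R$ then contains a nonzero vector with first entry zero, so $[Rz_0,Rz_0]<0$ for some $z_0$.

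*Step 2: the limit is an isometry.* Take $\alpha,\beta$ for $\hat A$ from Lemma 2.2, and put

$$\kappa_0=\frac{1-\hat\tau}\eta>0,\qquad \kappa_1=\frac{1-\alpha}\eta,\qquad \kappa_2=\frac{\beta-1}\eta .$$

Then $\hat\tau\kappa_2\le\kappa_0\le\kappa_1$. For $u=R_\eta z$ and $y=\hat Au=u-\eta z$, the inequalities (2.4) become

$$[u,z]\le\kappa_1[u,u],\qquad \kappa_2[y,y]\le[y,z].$$

At $z=z_0$, they bound $\kappa_1$ from above and $\kappa_2$ from below. Hence $\hat\tau\to1$, and all three numbers are bounded. Their limits satisfy $\kappa_2\le\kappa_0\le\kappa_1$ and

$$\kappa_2[Rz,Rz]\le[Rz,z]\le\kappa_1[Rz,Rz]\quad\text{for all }z.$$

Taking $z=z_0$ gives $\kappa_2\ge\kappa_1$. So the three limits have a common value $\kappa$, and $[Rz,z]=\kappa[Rz,Rz]$. Equivalently, $T=2\kappa R-I$ preserves $[\cdot,\cdot]$.

The unit eigenvectors $\hat w\in\mathbb K^k$ satisfy $\kappa_0R_\eta\hat w=\hat w$. A limit $w_0\in\mathbb K^k\setminus\{0\}$ therefore satisfies $\kappa Rw_0=w_0$. In particular, $\kappa>0$ and $Tw_0=w_0$.

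*Step 3: the measure.* The subspace $\{z:[w_0,z]=0\}$ is $T$-invariant and contains $d=(T-I)e_1$. The form $-[\cdot,\cdot]$ is positive semidefinite on it. Factoring out its null space gives a Euclidean space on which $T$ acts orthogonally. Its dimension is $k-1$ if $w_0\in\operatorname{int}(\mathbb K^k)$, and $k-2$ otherwise. By the spectral theorem,

$$-[d,T^jd]=4\sum_\theta m_\theta\cos j\theta\qquad(j\in\mathbb Z),$$

with distinct $\theta\in[0,\pi]$ and $m_\theta>0$. Each $\theta\in(0,\pi)$ uses two dimensions, and $\theta=0,\pi$ use one each.

If $w_0$ is interior, then $d=(T-I)e'$, where $e'$ is the component of $e_1$ that is $[\cdot,\cdot]$-orthogonal to $w_0$. So $\theta=0$ does not occur in that case. In both cases, the measure $\mu$ with mass $m_\theta$ at $c=\cos^2(\theta/2)$ has $\operatorname{ind}\mu\le k-1$.

The sequence $\phi_j=[e_1,T^je_1]$ is even, with $\phi_0=1$ and $\phi_{j+1}-2\phi_j+\phi_{j-1}=-[d,T^jd]$. Hence

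$$\phi_j=1+\sum_\theta m_\theta\frac{1-\cos j\theta}{1-c},$$

where a term with $\theta=0$ is understood as a limit. Put $r=1-t/\kappa$ and $\zeta=(1-r)/(1+r)$. Then $I-tR=\frac{1+r}2(I-\zeta T)$ and $\sum_{j\in\mathbb Z}\zeta^{|j|}\cos j\theta=r/(1-c\omega)$. Consequently,

$$H(t)=\frac1r\sum_{j\in\mathbb Z}\phi_j\zeta^{|j|}=\frac1{1-\omega}+\sum_\theta\frac{m_\theta}{1-c}\Big(\frac1{1-\omega}-\frac1{1-c\omega}\Big)=F_{\kappa,\mu}(t).$$

Thus $P\in\mathcal F$. □

### 4.2 A jet that cannot be matched

In the classical moment problem, an atom at either endpoint counts once [7]. In $\operatorname{ind}\mu$, an atom at $1$ counts twice. The next lemma exploits this difference by the usual device of testing with nonnegative polynomials. The additional work is to control the free parameter $\kappa$.

**Lemma 4.2.** *Let $\mu_*$ have an atom at $1$, and let $\operatorname{ind}\mu_*=\ell\ge2$. For all small $\epsilon>0$, the jet of $F_{1,\epsilon\mu_*}$ is not in the closure of $\mathcal F$.*

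*Proof.* Write $|\mu|$ for the total mass. The coefficients of $t$ and $t^2$ in $F_{\kappa,\mu}$ are

$$p_1=\frac{2(1+|\mu|)}\kappa,\qquad p_2=\frac{3+3|\mu|+4\int c\,d\mu}{\kappa^2}. \tag{4.1}$$

Therefore $2/p_1\le\kappa\le7p_1/(2p_2)$. If jets in $\mathcal F$ converge to a limit with $p_1,p_2>0$, then $\kappa$, the atoms and their masses converge along a subsequence. The index cannot increase in the limit, so the limit is in $\mathcal F$.

It thus suffices to exclude a sequence $\epsilon\to0^+$ for which

$$F_{\kappa,\mu}=F_{1,\epsilon\mu_*}+O(t^{\ell+1}),\qquad \operatorname{ind}\mu\le\ell-1, \tag{4.2}$$

with $\kappa$ and $\mu$ depending on $\epsilon$.

*Step 1: for $\epsilon=0$, (4.2) forces $\kappa=1$ and $\mu=0$.* By (4.1), $\kappa=1+|\mu|$. Suppose $\mu\ne0$, so that $\kappa>1$. Let $\mu$ have atoms $c_1,\dots,c_r$ in $(0,1]$, and $a\in\{0,1\}$ atoms at $0$. Then

$$E(t)=\big(1-(1-t)^2F_{\kappa,\mu}(t)\big)\,(1-\omega)\prod_{j=1}^r(1-c_j\omega)$$

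is a polynomial in $t$ of degree at most $2r+2a+2\le\ell+1+a$. Since $F_{1,0}=(1-t)^{-2}$, it vanishes to order $\ell+1$ at $0$.

For real $t\ne\kappa$ we have $\omega<1$, and so $E(1)>0$. At $t=\kappa$ we have $\omega=1$, and

$$E(\kappa)=-(1-\kappa)^2\Big((1+\mu(\{0\}))\prod_j(1-c_j)+\sum_j\mu(\{c_j\})\prod_{i\ne j}(1-c_i)\Big)<0.$$

So $E$ has a zero in $(1,\kappa)$. If $a=1$, then $F_{\kappa,\mu}(t)\to-\mu(\{0\})<0$ as $t\to\infty$, and $E$ has another zero in $(\kappa,\infty)$. Altogether $E\not\equiv0$ has at least $\ell+2+a$ zeros, a contradiction.

*Step 2: linearization.* By compactness and Step 1, $\kappa\to1$ as $\epsilon\to0$. Put $\delta=\epsilon+|\kappa-1|$. By (4.1), $1+|\mu|=\kappa(1+\epsilon|\mu_*|)$, so $|\mu|=O(\delta)$. Along a subsequence,

$$\epsilon/\delta\to\lambda_1\ge0,\qquad(\kappa-1)/\delta\to\lambda_2,\qquad\mu/\delta\to\mu',$$

where $\lambda_1+|\lambda_2|=1$ and $\operatorname{ind}\mu'\le\ell-1$. Subtract the two jets in (4.2), divide by $\delta$, and pass to the limit. With $\omega=1-(1-t)^2$, we find

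$$\frac\omega{1-\omega}\int\frac{d(\mu'-\lambda_1\mu_*)}{1-c\omega}=\lambda_2\frac{2t}{(1-t)^3}+O(t^{\ell+1}).$$

The arcsine integral for $(1-\omega)^{-1/2}$ gives

$$\frac{1-\omega}{\omega}\cdot\frac{2t}{(1-t)^3}=\frac2\omega\Big(\frac1{\sqrt{1-\omega}}-1\Big)=\int_0^1\frac{d\mu_\circ(c)}{1-c\omega},\qquad d\mu_\circ=\frac2\pi\sqrt{\frac c{1-c}}\,dc.$$

Comparing powers of $\omega$, we obtain

$$\int\psi\,d\mu'=\lambda_1\int\psi\,d\mu_*+\lambda_2\int\psi\,d\mu_\circ\quad\text{for all polynomials }\psi\text{ of degree at most }\ell-1. \tag{4.3}$$

For a measure $\mu$ with atoms as in Step 1, let $\psi_\mu(c)=c^a\prod_j(c-c_j)^2$. This polynomial has degree $\operatorname{ind}\mu$, is nonnegative on $[0,1]$, and vanishes exactly on the support of $\mu$.

Since $\mu_*$ has an atom at $1$, the polynomial $\psi_{\mu_*}/(1-c)$ has degree $\ell-1$. It is still nonnegative on $[0,1]$ and still vanishes on the support of $\mu_*$. Using it in (4.3) gives $\lambda_2\ge0$.

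Now use $\psi_{\mu'}$ in (4.3). The left-hand side is zero. The integral against $\mu_\circ$ is positive. The integral against $\mu_*$ is also positive, because $\operatorname{ind}\mu_*>\operatorname{ind}\mu'$ implies that some atom of $\mu_*$ is not an atom of $\mu'$. Hence $\lambda_1=\lambda_2=0$, a contradiction. □

### 4.3 The order barrier

We can now prove our main theorem.

**Theorem 4.1.** *Let $\ell\ge4$, $s_0>0$ and $n=2\ell+1$. There is a nonempty open set of pairs $(M,q)\in\mathbb R^{n\times n}\times\mathbb R^n$ for which*

(1) *$M$ is a strict GUS matrix, $\tau\ne s_0$, $h(s_0)>0$, and neither trivial case occurs;*

(2) *no GUS reduction of size at most $\ell$ has order $\ell+1$ at $s_0$.*

*For these pairs, the highest order of a GUS reduction of size at most $\ell$ is exactly $\ell$.*

*Proof.* Dividing $(M,q)$ by $s_0$, we may assume $s_0=1$. Choose $\mu_*$ and $\epsilon$ as in Lemma 4.2. The measure $\epsilon\mu_*$ has $\lceil\ell/2\rceil<\ell$ atoms. Move its endpoint atoms slightly inward and add atoms of small mass, one of them very close to $0$. This gives a measure $\mu$ with masses $m_j>0$ at distinct points $c_1,\dots,c_\ell\in(0,1)$, such that $m_1>c_1$ and the jet $P$ of $F_{1,\mu}$ is not in the closure of $\mathcal F$.

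The Vandermonde matrix of the $c_j$ is nonsingular. As the masses vary, $P$ therefore fills an open subset of the $\ell$-dimensional space of jets with constant term 1. The set $\mathcal G$ is a polynomial image of $\mathbb R^3$ and has measure zero there, because $\ell\ge4$. After a small change of the masses, we have

$$P\notin\mathcal F\cup\mathcal G. \tag{4.4}$$

Define positive numbers by

$$\nu_j^2=\frac{1-c_j}{c_j},\qquad \xi_j^2=\frac{m_j}{c_j(1-c_j)},\qquad \xi_0^2=1+\sum_{j=1}^\ell\frac{m_j}{1-c_j}.$$

Let $A_\eta$ be the matrix (2.2) with $\tau=1-\eta$, where $N$ is block diagonal with blocks $\begin{bmatrix}0&-\nu_j\\\nu_j&0\end{bmatrix}$. Let $b_\eta=\eta\xi$ with $\xi=[\xi_0,\xi_1,0,\dots,\xi_\ell,0]^\top$. The function of this problem satisfies

$$h_\eta(1-\eta t)=\frac{\xi_0^2}{(1-t)^2}-\sum_{j=1}^\ell\frac{\xi_j^2}{(1-t+\eta^2)^2+\nu_j^2}.$$

At $\eta=0$ the right-hand side is $F_{1,\mu}(t)$, so its jets converge to $P$.

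Let $\mathcal O$ be the open set of pairs with $M$ strict, $\tau\ne1$, $h(1)>0$, $[b,b]<0$ and $[A^{-1}b,A^{-1}b]<0$. All its members satisfy (1). We have $[\xi,\xi]=1-\sum_jm_j/c_j<0$ and $A_\eta\to I$. Together with Example 2.1, this shows that our problems lie in $\mathcal O$ for small $\eta$.

Suppose the pairs violating (2) were dense in $\mathcal O$. Along a sequence $\eta\to0$, we could then replace our problems by such pairs, close enough that the jets of $h(1-\eta t)$ still converge to $P$. Their GUS reductions have the same jets. Lemma 4.1 would give $P\in\mathcal F\cup\mathcal G$, contrary to (4.4). So (2) holds on a nonempty open subset of $\mathcal O$.

Finally, $h(s_0)>0$ means that $x_0$ or $-x_0$ lies in $\operatorname{int}(\mathbb K^n)$. Theorem 3.2(a) then provides order $\ell$. □

## 5 Concluding remarks

For regular GUS matrices, the Schur complement at $\tau$ keeps unique solvability on every subspace that meets the interior of the cone. On such Krylov subspaces it attains the same order $\ell$ as the Arnoldi reduction of [15]. For $\ell\ge4$, no GUS-preserving method can guarantee more, whether or not it is a projection method.

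Several questions remain open. Our proof of the barrier does not cover $\ell\le3$. If the assumptions of Theorem 3.2(a) are dropped, the best guaranteed order for $\ell\ge4$ is $\ell-1$ or $\ell$, and we have not decided which. The results assume exact arithmetic, and we have not tested the reduction numerically. Finally, the GUS property is defined on every symmetric cone [5], but our argument uses the geometry of a single second-order cone.
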